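# MODIFIED FORWARD-BACKWARD SPLITTING METHODS: A SHORT CONVERGENCE PROOF BY INVARIANT BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorems of Anh and Hoai for modified forward-backward splitting methods in Hilbert spaces, under their original hypotheses. The methods solve a strongly monotone variational inequality over the zeros of the sum of an inverse strongly monotone operator and a maximal monotone one. We show that every ball centred at the solution is mapped into itself by the exact iteration step once the steepest-descent parameter is small. The steps are contractions, so convergence follows at once when these parameters tend to zero and have a divergent sum. The proof of the main theorem needs no preliminary bound on the iterates, no estimate of their residuals and no lemma on recursive inequalities.

**Key words:** Forward-backward splitting · invariant ball · variational inequality · strong convergence.

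**2010 AMS Mathematics Classification:** 47J25, 47H05, 47H09.

## 1. Introduction

Let $H\neq\{0\}$ be a real Hilbert space. We are concerned with the inclusion

$$0\in Ap+Bp, \tag{1.1}$$

where $A:H\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone, and the solution set $\Gamma$ is nonempty. One solution is singled out by the variational inequality

$$p_*\in\Gamma,\qquad \langle Fp_*,p-p_*\rangle\ge 0\quad \forall p\in\Gamma, \tag{1.2}$$

where $F:H\to H$ is $\eta$-strongly monotone and $\tilde\gamma$-strictly pseudocontractive with $\eta+\tilde\gamma>1$. These assumptions are in force in the whole paper. We write

$$T_r=(I+rB)^{-1}(I-rA),\qquad S_t=I-tF.$$

Iterating the operators $T_r$ gives the forward-backward method (see Passty [13]). To obtain convergence in norm, Takahashi, Wong and Yao [16] added an anchor $u\in H$ in the manner of Halpern [10]:

$$x^{k+1}=t_ku+(1-t_k)T_{r_k}x^k. \tag{1.3}$$

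They required $\{t_k\}$ and $\{r_k\}\subset(0,2\alpha]$ to have bounded variation, $\inf_k r_k>0$, and

(t) $t_k\in(0,1)$, $t_k\to0$ and $\sum_{k=1}^\infty t_k=\infty$.

Buong and Hoai [7] treated summable $r_k$, at the cost of composing $k$ operators at step $k$. Anh and Hoai [1] reduced this number to two. Their methods, of the hybrid steepest-descent type of Yamada [19], are

$$z^{k+1}=T_{r_k}T_cS_{t_k}z^k, \tag{1.4}$$

its inexact version

$$x^{k+1}=T_{r_k}T_c\big(S_{t_k}x^k+e^k\big), \tag{1.5}$$

and

$$x^{k+1}=\beta_kS_{t_k}T_cx^k+(1-\beta_k)T_{r_k}x^k+e^k. \tag{1.6}$$

Their main result [1, Theorem 3.1] states that (1.4) converges strongly to $p_*$ under (t) and

(r) $c\in(0,\alpha)$ and $r_k\in(0,\alpha)$ for every $k$.

The same conclusion is stated for (1.5) and (1.6) in [1, Remark 1.1 and Theorem 3.2], under the further conditions

(e) $\sum_{k=1}^\infty\|e^k\|<\infty$ or $\|e^k\|/t_k\to0$;

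(β) $\beta_k\in[a,b]\subset(0,1)$ for every $k$.

For Halpern's iteration with one averaged operator, the sufficiency of (t) is due to Chidume and Chidume [9] and Suzuki [15]. Aoyama and Toyoda [3] proved a general theorem of this kind for strongly nonexpansive sequences. Aoyama and Kimura [2] showed how to pass from Halpern's iteration to hybrid steepest descent. The usual proof of such results has four stages:

1. Show that the iterates are bounded.
2. Derive a recursive inequality for $\|z^k-p_*\|^2$.
3. Show that the fixed point residuals vanish, at least along suitable indices, and deduce a $\limsup$ inequality.
4. Conclude by a lemma on real sequences, such as that of Xu [18].

Stage 3 is delicate because $\|z^k-p_*\|$ need not be monotone. In [1] it is handled by two cases, in which a certain inequality or its opposite is used for all $k$. Sequences that alternate between the cases are not covered there. The standard remedy is Maingé's selection of indices [12], which is used in [3] and packaged in the lemmas of Saejung and Yotkaew [14] and He and Yang [11]. One can also keep the squared residual, divided by $t_k$, inside the coefficient of Xu's lemma (cf. [17]). These devices reorganize stage 3 and retain the other stages.

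We replace the four stages by one property of the operators: *each closed ball of positive radius centred at $p_*$ is invariant under $T_cS_t$ and $S_tT_c$ for all sufficiently small $t>0$.* An orbit of (1.4) started at $p_*$ at a late time therefore stays in the ball, and every other orbit approaches it by contraction. The same property settles (1.5) and (1.6).

The theorems themselves are those of [1]; our contribution is the proof. Its one compactness step is the classical demiclosedness argument going back to Browder [6]. The closest earlier ideas known to us are Maingé's, who examines the indices at which a sequence increases, and that of Barros, Guigues, Behling and Santos [4, Lemma 3.1], who examine those at which it crosses a fixed level. We examine instead the points of a fixed ball that a single step could expel, with no reference to the iterates. We have not found this argument in the literature.

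Section 2 proves the standard facts that we need and the invariance property. Section 3 deduces the convergence theorems, and Section 4 works out the invariant balls in an example.

## 2. Preliminaries

We use only the following textbook results without proof (see [5]):

- Banach's contraction principle.
- Every bounded sequence in $H$ has a weakly convergent subsequence.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $p=P_Cx$ if and only if $p\in C$ and $\langle x-p,q-p\rangle\le0$ for all $q\in C$.
- Minty's theorem: for maximal monotone $B$ and $r>0$, the operator $(I+rB)^{-1}$ is single valued and defined on all of $H$.

**Definition 2.1** The assumptions on $A$ and $F$ mean that, for all $x,y\in H$,

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$

and

$$\eta\|x-y\|^2\le\langle Fx-Fy,x-y\rangle\le\|x-y\|^2-\tilde\gamma\|(I-F)x-(I-F)y\|^2, \tag{2.1}$$

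with $\alpha,\eta>0$ and $\tilde\gamma\in[0,1)$.

The next two lemmas are well known (see [5, 8]). We include their proofs to keep the paper self-contained.

**Lemma 2.1** *Let $r\in(0,\alpha)$ and $G=I-T_r$.*

*(i) For all $x,y\in H$,*

$$\|T_rx-T_ry\|^2\le\|x-y\|^2-\tfrac12\|Gx-Gy\|^2. \tag{2.2}$$

*(ii) $\Gamma$ is the fixed point set of $T_r$, and it is closed and convex.*

*(iii) If $u_n\rightharpoonup q$ and $Gu_n\to0$, then $q\in\Gamma$.*

**Proof.** Put $d=x-y$, $g=Gx-Gy$ and $v=r(Ax-Ay)$, so that $T_rx-T_ry=d-g$. Since $Gx-rAx\in rB(T_rx)$, and likewise for $y$, the monotonicity of $B$ gives $\langle g-v,d-g\rangle\ge0$. Since $r<\alpha$, we also have $\langle v,d\rangle\ge\|v\|^2$. Hence

$$\langle g,d\rangle\ge\|g\|^2-\langle v,g\rangle+\|v\|^2\ge\tfrac34\|g\|^2. \tag{2.3}$$

Expanding $\|d-g\|^2$ gives (i).

The equation $T_rq=q$ means $-Aq\in Bq$, that is, $q\in\Gamma$. Moreover,

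$$\Gamma=\bigcap_{x\in H}\big\{q:\ \langle Gx,x-q\rangle\ge\tfrac34\|Gx\|^2\big\},$$

by (2.3) for one inclusion and by the choice $x=q$ for the other. This proves (ii).

For (iii), take $x=u_n$ and $y=q$ in (2.3). In the limit, $0\ge\frac34\|Gq\|^2$. □

**Lemma 2.2** *There is $\tau\in(0,1]$ such that $S_t$ is $(1-\tau t)$-Lipschitz for all $t\in(0,1]$. Moreover, $F$ is Lipschitz and (1.2) has exactly one solution $p_*$.*

**Proof.** Let $f=I-F$. By (2.1), $\tilde\gamma\|fx-fy\|^2\le(1-\eta)\|x-y\|^2$. Thus $0\le1-\eta<\tilde\gamma$, and $f$ is a contraction with constant $\rho=\sqrt{(1-\eta)/\tilde\gamma}$. As $S_t=(1-t)I+tf$ and $F=I-f$, the Lipschitz assertions hold with $\tau=1-\rho$. Finally, (1.2) says exactly that $p_*$ is a fixed point of the contraction $P_\Gamma f$. □

For $\varepsilon>0$, put

$$K_\varepsilon=\{x\in H:\|x-p_*\|\le\varepsilon\}.$$

By Lemma 2.1, each $T_r$ with $r\in(0,\alpha)$ is nonexpansive and fixes $p_*$, so it maps $K_\varepsilon$ into itself. The key fact is that this survives a small steepest-descent step.

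**Proposition 2.1** *Let $c\in(0,\alpha)$ and $\varepsilon>0$. For all sufficiently small $t>0$, both $T_cS_t$ and $S_tT_c$ map $K_\varepsilon$ into itself.*

**Proof.** Write $T=T_c$, $K=K_\varepsilon$ and $M=\sup_{x\in K}\|Fx\|<\infty$. Suppose that there are positive $s_n\to0$ and $u_n\in K$ such that, for each $n$, one of the points $TS_{s_n}u_n$ and $S_{s_n}Tu_n$ lies outside $K$. Both points are within $s_nM$ of $Tu_n$, so

$$\varepsilon-s_nM<\|Tu_n-p_*\|\le\|u_n-p_*\|\le\varepsilon .$$

Both norms therefore tend to $\varepsilon$, and (2.2) with $x=u_n$, $y=p_*$ gives $u_n-Tu_n\to0$. After passing to a subsequence, $u_n$ and $Tu_n$ have a common weak limit $q$. By Lemma 2.1(iii), $q\in\Gamma$.

Let $\{y_n\}$ be either of the sequences $\{u_n\}$ and $\{Tu_n\}$. Strong monotonicity and (1.2) give

$$\langle Fy_n,y_n-p_*\rangle\ge\eta\|y_n-p_*\|^2+\langle Fp_*,y_n-p_*\rangle\longrightarrow\eta\varepsilon^2+\langle Fp_*,q-p_*\rangle>0 .$$

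Hence, for large $n$,

$$\|S_{s_n}y_n-p_*\|^2\le\varepsilon^2-s_n\big(2\langle Fy_n,y_n-p_*\rangle-s_nM^2\big)\le\varepsilon^2 .$$

So $S_{s_n}Tu_n$ and $S_{s_n}u_n$ belong to $K$, and then so does $TS_{s_n}u_n$. This contradicts the choice of $u_n$. □

## 3. Main Results

We begin with the main theorem of [1].

**Theorem 3.1** *Let $A:H\to H$ be $\alpha$-inverse strongly monotone and $B$ maximal monotone, with $\Gamma=(A+B)^{-1}0\ne\emptyset$. Let $F:H\to H$ be $\eta$-strongly monotone and $\tilde\gamma$-strictly pseudocontractive, with $\eta+\tilde\gamma>1$. Assume* (t) *and* (r). *Then, for every $z^1\in H$, the sequence*

$$z^{k+1}=T_{r_k}T_c(I-t_kF)z^k$$

*converges strongly to the solution $p_*$ of* (1.2).

**Proof.** Fix $\varepsilon>0$. The operator $W_k=T_{r_k}T_cS_{t_k}$ is $(1-\tau t_k)$-Lipschitz. Since $t_k\to0$, Proposition 2.1 gives an $N$ such that $W_k(K_\varepsilon)\subseteq K_\varepsilon$ for all $k\ge N$. Thus $W_k\cdots W_Np_*\in K_\varepsilon$, while $W_k\cdots W_Nz^N=z^{k+1}$. It follows that

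$$\|z^{k+1}-p_*\|\le\varepsilon+\|z^N-p_*\|\prod_{j=N}^k(1-\tau t_j),\qquad k\ge N. \tag{3.1}$$

The product tends to $0$ because $\sum_j t_j=\infty$. As $\varepsilon$ is arbitrary, $z^k\to p_*$. □

**Remarks 1**

1.1. The proof is unchanged if the $T_{r_k}$ are replaced by arbitrary nonexpansive operators on $H$ that fix $p_*$. This explains why $\{r_k\}$ needs neither a positive lower bound nor any regularity.

1.2. Nonexpansiveness of $T_c$ alone would not give Proposition 2.1. Take $H=\mathbb R$, $T=-I$ and $Fx=x-1$. The only fixed point of $T$ is $0$, and $|TS_t\varepsilon|=\varepsilon+t(1-\varepsilon)>\varepsilon$ for all $t,\varepsilon\in(0,1)$. The last term in (2.2) excludes this behaviour.

The other two methods are treated in the same way. The errors are absorbed by unrolling a linear recursion, as in the proof of Xu's lemma [18].

**Theorem 3.2** *Let $A$, $B$ and $F$ satisfy the hypotheses of Theorem* 3.1, *and assume* (t), (r) *and* (e). *Then, for every $x^1\in H$, the sequence* (1.5) *converges strongly to $p_*$. So does the sequence* (1.6), *provided that $\beta_k\in[a,1]$ for some $a>0$ and all $k$, and in particular under* (β).

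**Proof.** For (1.5), put $W_k=T_{r_k}T_cS_{t_k}$ and $a=1$. For (1.6), put

$$W_k=\beta_kS_{t_k}T_c+(1-\beta_k)T_{r_k}.$$

For both methods, $\|x^{k+1}-W_kx^k\|\le\|e^k\|$, and $W_k$ is $(1-b_k)$-Lipschitz with $b_k=a\tau t_k\in(0,1)$.

Fix $\varepsilon>0$. By Proposition 2.1 and the convexity of $K_\varepsilon$, there is an $N$ such that $W_k(K_\varepsilon)\subseteq K_\varepsilon$ for all $k\ge N$. By (e), we may enlarge $N$ so that

$$\sum_{j\ge N}\|e^j\|\le\varepsilon\qquad\text{or}\qquad\|e^j\|\le\varepsilon b_j\ \text{ for all }j\ge N. \tag{3.2}$$

The points $w^N=p_*$, $w^{k+1}=W_kw^k$ all lie in $K_\varepsilon$. The distances $d_k=\|x^k-w^k\|$ satisfy $d_{k+1}\le(1-b_k)d_k+\|e^k\|$. Writing $\pi_{j,k}=\prod_{i=j}^k(1-b_i)$, with $\pi_{k+1,k}=1$, we get

$$d_{k+1}\le\pi_{N,k}\,d_N+\sum_{j=N}^k\pi_{j+1,k}\|e^j\|.$$

Here $\pi_{j+1,k}\le1$ and, by telescoping, $\sum_{j=N}^kb_j\pi_{j+1,k}=1-\pi_{N,k}\le1$. So either alternative in (3.2) bounds the error sum by $\varepsilon$. Since $\pi_{N,k}\to0$, we obtain $\limsup_k\|x^k-p_*\|\le2\varepsilon$, and $\varepsilon$ is arbitrary. □

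**Remarks 2**

2.1. Under (t), (r) and (e), the method $x^{k+1}=S_{t_k}T_{r_k}T_cx^k+e^k$ also converges strongly to $p_*$. Indeed, $v^k=T_{r_k}T_cx^k$ satisfies (1.5) with $r_{k+1}$ in place of $r_k$. Hence $v^k\to p_*$, and $x^{k+1}=v^k-t_kFv^k+e^k\to p_*$.

2.2. The proofs use only that $F$ is strongly monotone and $I-F$ is a contraction. Both properties hold for $F=I-f$ with any contraction $f$ on $H$, which gives the viscosity forms of the methods. A constant map $f\equiv u$ gives the Halpern forms, with limit $P_\Gamma u$.

## 4. Numerical example

For the test problem in [1, Section 4], an admissible threshold in Proposition 2.1 can be computed by hand. Let $H=\mathbb R^3$, and let $B$ be the normal cone operator of the closed unit ball $C$ centred at $(2,2,2)$. Take

$$Ax=(x_1-1.5,\ x_2-1.3,\ 0),\qquad Fx=x-(2,\,1,\,1.5),\qquad c=\tfrac12 .$$

Then $\alpha=\tau=1$, $T_c=P_C(I-\frac12A)$ and $p_*=(1.5,\,1.3,\,1.5)$.

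Write $x-p_*=(h,\zeta)\in\mathbb R^2\times\mathbb R$ and $v=(0.5,-0.3)$. We use the nonexpansiveness of $P_C$ and the inequality $\frac14\|y+y'\|^2\le\|y\|^2+\frac13\|y'\|^2$ to get

$$\|T_cS_tx-p_*\|^2\le\tfrac14\|(1-t)h+tv\|^2+(1-t)^2\zeta^2\le(1-t)^2\|x-p_*\|^2+\tfrac{0.34}{3}\,t^2 .$$

Hence $T_cS_t$ maps $K_\varepsilon$ into itself whenever

$$0<t\le\delta(\varepsilon):=\frac{6\varepsilon^2}{3\varepsilon^2+0.34}.$$

For $t_k=1/(k+1)$, Table 1 lists the first index $N$ with $t_N\le\delta(\varepsilon)$.

*Table 1: Invariant balls for method (1.4).*

| $\varepsilon$ | $\delta(\varepsilon)$ | $N$ |
|---|---|---|
| 0.1 | 6/37 | 6 |
| 0.05 | 6/139 | 23 |
| 0.01 | 6/3403 | 567 |

With these values, (3.1) becomes

$$\|z^{k+1}-p_*\|\le\varepsilon+\frac{N}{k+1}\,\|z^N-p_*\|,\qquad k\ge N,$$

for every choice of $r_k\in(0,1)$.

## 5. Conclusion

The strong convergence of (1.4), (1.5) and (1.6), under the hypotheses of [1], follows from two facts. The exact steps eventually preserve any given ball centred at the solution, and the products of their contraction constants tend to zero. The first fact uses $t_k\to0$ and the second uses $\sum_k t_k=\infty$. Separating them removes the need to analyse the boundedness, monotonicity or residuals of the iterates.

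## References

[1] Anh, N.T.Q., Hoai, P.T.T.: Modified forward-backward splitting methods in Hilbert spaces. East-West J. Math. **22**(1), 13-29 (2020)

[2] Aoyama, K., Kimura, Y.: A note on the hybrid steepest descent methods. arXiv:1101.0881 (2011)

[3] Aoyama, K., Toyoda, M.: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757 (2018)

[4] Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)

[5] Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer (2017)

[6] Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Rational Mech. Anal. **24**, 82-90 (1967)

[7] Buong, N., Hoai, P.T.T.: Iterative methods for zeros of a monotone variational inclusion in Hilbert spaces. Calcolo **55**, art. 7 (2018)

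[8] Ceng, L.-C., Ansari, Q.H., Yao, J.-C.: Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces. Numer. Funct. Anal. Optim. **29**, 987-1033 (2008)

[9] Chidume, C.E., Chidume, C.O.: Iterative approximation of fixed points of nonexpansive mappings. J. Math. Anal. Appl. **318**, 288-295 (2006)

[10] Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. **73**, 957-961 (1967)

[11] He, S., Yang, C.: Solving the variational inequality problem defined on intersection of finite level sets. Abstr. Appl. Anal. **2013**, Article ID 942315 (2013)

[12] Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)

[13] Passty, G.B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. **72**, 383-390 (1979)

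[14] Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742-750 (2012)

[15] Suzuki, T.: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Amer. Math. Soc. **135**, 99-106 (2007)

[16] Takahashi, W., Wong, N.-C., Yao, J.-C.: Two generalized strong convergence theorems of Halpern's type in Hilbert spaces and applications. Taiwanese J. Math. **16**(3), 1151-1172 (2012)

[17] Wang, Y., Wang, F., Xu, H.-K.: Error sensitivity for strongly convergent modifications of the proximal point algorithm. J. Optim. Theory Appl. **168**, 901-916 (2016)

[18] Xu, H.-K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)

[19] Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, Amsterdam, 473-504 (2001)
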